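# Beyond Random Serial Dictatorship: The Same Axioms at Half the Average Rank in Large Uniform Markets

Claude

*Autonomous unpublished manuscript*

Random serial dictatorship (RSD) assigns $n$ houses to $n$ agents with strict preferences and is symmetric, *ex post* efficient, and strategyproof. These axioms are now known not to characterize RSD when $n\ge5$. However, the known alternatives are small modifications of RSD, which leaves open whether the axioms determine it approximately. We show that they do not. We construct rules that satisfy all three axioms exactly and whose average rank is $(\frac12+o(1))\ln n$ at all but a vanishing fraction of profiles, compared with $(1+o(1))\ln n$ for RSD. At suitably chosen profiles, the same rules give almost every agent a lottery at total variation distance $1-o(1)$ from her RSD lottery.

## 1 Introduction

In the house allocation problem, $n$ agents rank $n$ houses, and each agent is to receive one house without monetary transfers. The standard solution is *random serial dictatorship* (RSD), under which the agents pick houses in a uniformly random order. RSD treats equals equally, is *ex post* efficient, and is strategyproof. A long line of work asks whether a designer who insists on these properties has any other option.

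For $n=3$, there is none (Bogomolnaia and Moulin, 2001). Brandt, Greger, and Romen (2023) approached the general case through linear algebra. They also searched a restricted domain for the rule farthest from RSD, and they doubted that an alternative on the full domain would have a closed form. Building on an idea of Erdil (2014), Basteck and Ehlers (2025) then showed that alternatives exist for all $n\ge5$. Ben Zaquen and Holzman (2026) determined all numbers of agents and houses for which RSD is unique. Both papers obtain their alternatives by adjusting RSD on special families of profiles.

It thus remained possible that the characterization is correct for all practical purposes, in the sense that every rule satisfying the axioms is close to RSD. Several equivalence theorems point in this direction. Top trading cycles from random endowments coincides with RSD (Knuth, 1996; Abdulkadiroğlu and Sönmez, 1998). So does every deterministic, efficient, strategyproof, and nonbossy rule once the agents' roles are drawn uniformly at random (Bade, 2020). Pycia (2019) gives related results for aggregate statistics.

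The usual benchmark for such comparisons is the average rank of the assigned houses under uniformly random preferences. It is $\ln n+O(1)$ for RSD (Knuth, 1996), whereas the best assignment has bounded expected average rank. Nikzad (2022) and Ortega and Klein (2023) discuss this gap as a cost of the standard strategyproof rules. Closest to the present work, Csáji and Pejó (2026) improve on RSD within the three axioms by correlating its random draws. Their rules dominate RSD at every profile, but they need more agents than houses and lower the expected average rank only by a bounded amount.

In this paper, we show that the axioms do not determine RSD even to first order.

**Theorem 1.** *There are symmetric, ex post efficient, and strategyproof rules $f_n$ for $n$ agents and $n$ houses with the following properties as $n\to\infty$.*

1. *The average rank under $f_n$ is $(\frac12+o(1))\ln n$, and that under RSD is $(1+o(1))\ln n$. Both statements hold in expectation over a uniformly random profile and at a $1-o(1)$ fraction of all profiles.*
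2. *There are profiles at which all but $o(n)$ agents receive lotteries under $f_n$ and RSD whose total variation distance is $1-o(1)$.*

The rules are easy to describe. The first agents pick as in RSD. When two of them compete for a house in isolation from the others, we leave their conflict partly unresolved, so that two fractional houses remain instead of one whole house. Each later agent then takes her best unit of probability from what is left.

The freedom to change correlations while preserving the lotteries of early agents is also used by Basteck and Ehlers and by Csáji and Pejó. The new observation is that this effect reinforces itself. An agent who takes a fractional house typically splits another one, and eventually almost the entire supply consists of small pieces.

Section 2 fixes the notation. Section 3 defines the rules and verifies the axioms, and Section 4 bounds their expected average rank. Section 5 treats their distance from RSD and completes the proof of Theorem 1. Section 6 concludes.

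## 2 Preliminaries

There are a set $N$ of $n$ agents and a set $H$ of $n$ houses. A *profile* $R$ specifies a strict ranking $\succ_i$ of $H$ for every agent $i$. We write $\mathrm{rk}_i(h)$ for the position of $h$ in this ranking, starting from $1$. A *rule* $f$ maps each profile to a bistochastic matrix with entries $f(R,i,h)$ and rows $f(R,i)$. A deterministic assignment is *efficient* if no other one makes every agent weakly better off.

**Definition 1.** A rule $f$ is

- *symmetric* if it commutes with all renamings of agents and houses,
- *ex post efficient* if every $f(R)$ is a convex combination of deterministic assignments that are efficient at $R$, and
- *strategyproof* if, for every profile and every $k$, no agent can raise her probability of receiving one of her $k$ best houses by misreporting.

Symmetry implies equal treatment of equals. The *average rank* of $f$ at $R$ is

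$$\rho(f,R)=\frac1n\sum_{i\in N}\sum_{h\in H}f(R,i,h)\,\mathrm{rk}_i(h),$$

and $\rho(f)$ denotes its expectation over a uniformly random profile. The *total variation distance* of two lotteries is the largest difference between the probabilities they give to a set of houses. We write $x_+=\max(x,0)$.

**Definition 2.** A *supply of size* $j\in\{1,\dots,n\}$ is a vector $e\in[0,1]^H$ whose entries sum to $j$. House $h$ is *whole* if $e_h=1$, *fractional* if $0<e_h<1$, and *exhausted* if $e_h=0$. An agent *eats* from $e$ by going down her ranking and taking as much of each house as she can until she holds one unit. She *touches* the houses of which she takes a positive amount.

An agent who eats from $e$ obtains $\min(1,e(U))$ from every initial segment $U$ of her ranking, where $e(U)=\sum_{h\in U}e_h$.

Besides Chebyshev's inequality, we use three standard bounds.

- *Efron–Stein.* A function of $a$ independent variables that changes by at most $C$ when one variable changes has variance at most $aC^2$.
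- *Azuma.* A supermartingale with increments bounded in absolute value by $c_1,\dots,c_r$ ends more than $x$ above its start with probability at most $\exp(-x^2/(2\sum_i c_i^2))$.
- *Dvoretzky–Kiefer–Wolfowitz.* Given $m$ independent uniform points in $[0,1]$, with probability at least $1-2\exp(-2x^2/m)$ the number of points in $[0,t]$ is within $x$ of $mt$ for all $t$.

## 3 A rule that combines picking and eating

**Definition 3.** Let $p\ge2$ be an integer and $\delta\in(0,1)$. The *pick-and-eat rule* $\mathit{PE}=\mathit{PE}_{p,\delta}$ returns the expectation of the following random matrix.

1. Every agent draws an independent uniform arrival time in $[0,1]$. Those who arrive by time $\delta$ are *pickers*, and the others are *eaters*. In order of arrival, each picker $i$ takes her best available house $\mu(i)$.

2. Two pickers form a *duel* if they have the same first choice $h$, have different second choices $a$ and $b$, and every other picker $i$

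   (D1) has none of $h,a,b$ among her two best houses, and

   (D2) strictly prefers $\mu(i)$ to each of $h,a,b$.

   In every duel, the allocations from Step 1 are replaced as follows. The earlier member gets $1-\frac1p$ of $h$ and $\frac1p$ of her second choice. The later member gets $\frac1p$ of $h$ and $1-\frac1p$ of her second choice.

3. In order of arrival, the eaters eat from the remaining supply.

By (D1), different duels have disjoint members and disjoint triples $\{h,a,b\}$. By (D2), no other picker takes a house from the triple. Hence, in Step 1, the earlier member takes $h$ and the later one takes her second choice. After Step 2, the houses $a$ and $b$ have supplies $\frac1p$ and $1-\frac1p$ in some order. The size of the supply always equals the number of eaters still to come, so the resulting matrix is bistochastic. All supplies are multiples of $\frac1p$.

Omitting Step 2 yields RSD. We always compare the two rules using the same arrival times.

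**Example 1.** Let $n=6$ and $p=2$. Suppose there are four pickers, whose rankings begin with $(h,a)$, $(h,b)$, $(h',a')$, and $(h',b')$. They form two duels and leave half of each of $a,b,a',b'$. If the ranking of the first eater begins with $(a,a')$, she is certain to receive one of these two houses. Under RSD, when the same four agents precede her in random order, both houses are gone with probability $\frac14$.

The definition of a duel ensures that its outcome does not affect any other picker.

**Lemma 1.** *Fix a profile and the set of pickers. Exchanging the two members of a duel in the order of pickers changes neither the houses of the other pickers nor the set of duels.*

*Proof.* Let $X$ be the triple of the duel. We show by induction over positions that the available houses outside $X$ are the same under both orders. A picker $i$ outside the duel ranks $\mu(i)$ first among these houses and prefers it to all of $X$, so she picks it again. The first member of the duel therefore finds the common first choice available, and the second finds her second choice available. Both pick from $X$, which completes the induction. In particular, the pair remains a duel.

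Only (D2) depends on the order. Consider another pair that satisfies all the other conditions. Its triple is disjoint from $X$. Under both orders, the two exchanged agents receive one of their two best houses, so they satisfy (D2) for that pair. All other pickers keep their houses. The pair is thus a duel under both orders or under neither. ∎

By Lemma 1, the orders of the pickers fall into *classes*, each consisting of the $2^d$ orders obtained by exchanges within the same $d$ duels. Conditional on the class, the winners of the duels are determined by independent fair coins.

**Proposition 1.** *For all $n$, $p$, and $\delta$, the rule $\mathit{PE}_{p,\delta}$ is symmetric, ex post efficient, and strategyproof. Conditional on the set of pickers, every picker has the same lottery as under RSD.*

*Proof.* Symmetry holds because the definition does not refer to names.

Conditional on a class, a member of a duel receives each of her two best houses with probability $\frac12$, both before and after Step 2. Step 2 does not affect other pickers. This proves the last statement at every profile.

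For strategyproofness, condition on the set of pickers, which is independent of the reports. Whatever a picker reports, her lottery is that of a serial dictatorship with a uniformly random order of the pickers. She therefore cannot gain by misreporting. For an eater, condition further on all arrival times. The supply $e$ that she faces does not depend on her report. No report gives her more than $\min(1,e(U))$ from a set $U$, and the truth attains this amount for all initial segments of her ranking.

For efficiency, we use the acyclicity argument of Bogomolnaia and Moulin (2001). Fix the arrival times and let $M$ be the resulting matrix. List first the houses that are exhausted after Step 2, in the order in which they were picked. Then list the other houses in the order in which Step 3 exhausts them. We claim that

$$M_{i,h}>0\ \text{ and }\ h'\succ_i h\quad\Longrightarrow\quad h'\text{ is listed before }h. \tag{1}$$

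There are three cases.

- If $i$ is a picker outside all duels, then $h'$ was picked before $h$. By (D2), neither house lies in the triple of a duel, so both are exhausted after Step 2.
- If $i$ belongs to a duel, then $h'$ and $h$ are her first and second choice. After Step 2, $h'$ is exhausted and $h$ is not.
- If $i$ is an eater, then $h'$ is exhausted before she starts on $h$.

By the Birkhoff–von Neumann theorem, $M$ is a convex combination of deterministic assignments within its support. By (1), a Pareto improvement of one of them would strictly decrease the sum of the list positions of the assigned houses. This is impossible because the sum is the same for all assignments. ∎

The proof also shows how to implement the rule for rational $\delta$. One draws the pickers and the arrival order, computes $M$, and samples from any Birkhoff–von Neumann decomposition. All of this takes polynomial time.

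## 4 Bounding the average rank

In this section, the profile is uniformly random. Constants in $O(\cdot)$ may depend on $p$ and $\delta$. We first relate an eater's expected rank to the sizes of the pieces she faces. We then show that there are linearly many duels and that the fractional houses they create break up the rest of the supply.

### 4.1 A single eater

Let an agent with a uniformly random ranking eat from a supply $e$ of size $j$, leaving $e'$. Let $X_t$ be the supply of her $t$th house, let $S_t=X_1+\dots+X_t$, and let $\tau$ be the first index with $S_\tau\ge1$. Her *overshoot* $\xi=S_\tau-1$ is what she leaves of the last house she touches. Her expected rank is

$$r(e)=\mathbb E\sum_{t=0}^{n-1}(1-S_t)_+ .$$

Finally, let $Q(e)=\sum_h e_h^2$.

**Lemma 2.**

(a) *For every $k$, the probability that the agent receives a house of rank greater than $k$ is at most its value for a supply of $j$ whole houses. That value is at most $(1-j/n)^k$. In particular, $r(e)\le n/j$.*

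(b) *$r(e)\ge \dfrac{n}{2j}$.*

(c) *If $j\ge2$, then $r(e)\le\dfrac{n}{2(j-1)}\bigl(1+Q(e)-\mathbb E\,Q(e')\bigr)$.*

*Proof.* (a) The probability is $\mathbb E(1-S_k)_+$, which is a convex and symmetric function of $e$. Every supply of size $j$ is a convex combination of $0/1$ vectors with $j$ ones. At such a vector, the function is the probability that a random $k$-set avoids $j$ given houses.

(b) Jensen's inequality gives $r(e)\ge\sum_{t=0}^{n-1}(1-tj/n)_+\ge\int_0^{n/j}(1-tj/n)\,dt=n/(2j)$.

(c) Summing the identity $2(1-S_{t-1})X_t=(1-S_{t-1})^2-(1-S_t)^2+X_t^2$ over $t\le\tau$ yields

$$2\sum_{t=1}^n(1-S_{t-1})_+X_t=1-\xi^2+\sum_{t\le\tau}X_t^2=1+Q(e)-Q(e').$$

Given the first $t-1$ houses, $X_t$ has expectation $(j-S_{t-1})/(n-t+1)$. This is at least $(j-1)/n$ whenever $S_{t-1}<1$. Taking expectations proves the claim. ∎

The next two lemmas describe how eating changes the supply. The first says that an overshoot raises the rate at which all houses are touched.

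**Lemma 3.** *Let $j\ge2$, let all entries of $e$ be multiples of $\frac1p$, and let $\theta_h$ be the probability that $h$ is touched. Then*

$$\theta_h\ge\frac{1+\mathbb E\,\xi}{j}-\frac{p^2}{j^2}\quad\text{if }e_h>0,\qquad\text{and}\qquad\theta_h\ge\frac1j\quad\text{if }e_h=1 .$$

*Proof.* We have $\sum_he_h\theta_h=\mathbb E S_\tau=1+\mathbb E\,\xi$. Hence some house $h'$ with positive supply has $\theta_{h'}\ge(1+\mathbb E\,\xi)/j$.

Let $h\ne h'$ have positive supply. Take a ranking in which $h'$ is touched and exchange $h$ and $h'$. If $h$ was below $h'$, or if $e_h\ge e_{h'}$, then $h$ is touched in the new ranking. This gives $\theta_h\ge\theta_{h'}$ when $h$ is whole.

In general, the argument can fail only if $h$ was above $h'$. In that case both were touched, so both were among the first $p$ houses with positive supply. At least $j$ houses have positive supply, so this event has probability at most $p^2/j^2$. ∎

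The second lemma says that large pieces cause overshoots. This is the only place where we need $p$ to be prime. Let $W(e)$ be the number of whole houses, and let $B(e)$ be the number of houses with supply greater than $\frac1p$.

**Lemma 4.** *For every prime $p$ and every $c\in(0,1)$, there is $\kappa>0$ with the following property. If all entries of $e$ are multiples of $\frac1p$, $j\ge2p^2/c$, and $W(e)\le(1-c)j$, then $\mathbb E\,\xi\ge\kappa B(e)/j$.*

*Proof.* Ignore the exhausted houses, so that at most $pj$ houses remain. The fractional houses have total supply at least $cj$. Hence, for some $u\in\{1,\dots,p-1\}$, at least $cj/p$ houses have supply $u/p$. Given its predecessors, each of the first $p$ houses in the ranking has supply $u/p$ with probability at least

$$\frac{cj/p-p}{pj}\ge\frac{c}{2p^2}=:\beta .$$

Suppose $u\ge2$. With probability at least $\beta^p$, the first $p$ houses all have supply $u/p$. Since $u$ does not divide $p$, this implies $\xi\ge\frac1p$.

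Suppose $u=1$. With probability at least $\beta^{p-1}B(e)/(pj)$, the first $p-1$ houses have supply $\frac1p$ and the next one has more. Again, $\xi\ge\frac1p$.

As $B(e)\le pj$, the constant $\kappa=\beta^p/p^2$ works in both cases. ∎

### 4.2 Counting duels

**Lemma 5.** *For every $\delta\in(0,\frac14]$, there is $\alpha\in(0,1)$ such that, with probability $1-O(1/n)$, there are at most $n/3$ pickers and at least $\alpha n$ duels.*

*Proof.* With probability $1-O(1/n)$, the number $a$ of pickers lies in $[\delta n/2,n/3]$. Condition on arrival times with this property. Choose an integer $D\ge2$ with $3^{-D}\le\delta^2\exp(-D)/20$, which is possible because $3>\exp(1)$.

Call two pickers *isolated* if they have the same first choice and different second choices, and no other picker has any of these three houses among her $D$ best. Different isolated pairs have disjoint members and disjoint triples. For large $n$, their number $I$ satisfies

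$$\mathbb E I\ge\binom a2\frac1n\cdot\frac{n-2}{n-1}\Bigl(1-\frac{3D}{n}\Bigr)^{a-2}\ge\frac{\delta^2\exp(-D)}{9}\,n .$$

Changing one ranking destroys at most $D+1$ isolated pairs: one containing that agent, and $D$ whose triples meet her new $D$ best houses. By reversing the change, it also creates at most $D+1$. The Efron–Stein inequality gives $\operatorname{Var}I=O(n)$. Hence $I\ge\delta^2\exp(-D)n/10$ with probability $1-O(1/n)$.

An isolated pair is a duel unless another picker $i$ ranks one of its houses in a position from $D+1$ to $\mathrm{rk}_i(\mu(i))$. Since the triples are disjoint, this happens to at most

$$Z=\sum_{i\text{ picker}}\bigl(\mathrm{rk}_i(\mu(i))-D\bigr)_+$$

pairs. Given the earlier rankings, the distribution of $\mathrm{rk}_i(\mu(i))$ depends only on the position of $i$, so these ranks are independent. Each exceeds $t$ with probability at most $3^{-t}$. Thus $\mathbb EZ\le3^{-D}n/2$ and $\operatorname{Var}Z=O(n)$, and $Z\le3^{-D}n$ with probability $1-O(1/n)$. The claim follows with $\alpha=\delta^2\exp(-D)/20$. ∎

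### 4.3 Fragmentation of the supply

Fix the arrival times and the rankings of the pickers, and suppose that there are $J\ge2$ eaters. Their rankings are still independent and uniform. For $j=J,\dots,1$, let $e^j$ be the supply when $j$ eaters remain, and let $\xi_j$ be the overshoot of the next eater. We abbreviate $Q(e^j)$, $W(e^j)$, and $B(e^j)$ by $Q_j$, $W_j$, and $B_j$.

Overshoots make houses be touched more often, but no house can be touched more than $p$ times. Overshoots must therefore be rare on a logarithmic scale.

**Lemma 6.** *$\sum_{j=2}^J\mathbb E\,\xi_j/j=O(\log\log n)$, uniformly in $J$ and $e^J$.*

*Proof.* Let $n$ be large enough that $\lambda=\ln n\ge2$, and define

$$\Phi_j=\sum_{h:\,e^j_h>0}\lambda^{p\,e^j_h}.$$

Then $\Phi_j\ge1$ for $j\ge1$, and $\Phi_J\le pJ\lambda^p$. Touching a house removes its term or divides it by at least $\lambda$. By Lemma 3, for $j\ge2$,

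$$\mathbb E[\Phi_{j-1}\mid e^j]\le\Phi_j\left(1-\Bigl(1-\frac1\lambda\Bigr)\Bigl(\frac{1+\mathbb E[\xi_j\mid e^j]}{j}-\frac{p^2}{j^2}\Bigr)\right).$$

We take logarithms, use Jensen's inequality and $\ln(1-x)\le-x$, and sum over $j$. This gives

$$\Bigl(1-\frac1\lambda\Bigr)\sum_{j=2}^J\Bigl(\frac{1+\mathbb E\,\xi_j}{j}-\frac{p^2}{j^2}\Bigr)\le\ln\Phi_J\le\ln J+\ln p+p\ln\lambda .$$

Since $(1-1/\lambda)^{-1}\le1+2/\lambda$ and $\ln J\le\lambda$, we obtain $\sum_{j=2}^J(1+\mathbb E\,\xi_j)/j\le\ln J+O(\log\log n)$. Subtracting $\sum_{j=2}^J1/j\ge\ln J-1$ proves the lemma. ∎

**Theorem 2.** *For every prime $p$ and every $\delta\in(0,\frac14]$,*

$$\rho(\mathit{PE}_{p,\delta})\le\Bigl(\frac12+\frac1{2p}\Bigr)\ln n+O(\log\log n).$$

*Proof.* By Proposition 1, we may evaluate the pickers by their houses in Step 1. If there are at most $n/3$ pickers, each has expected rank at most $\frac32$. More pickers occur with probability $O(1/n)$, and they then contribute $O(\log n)$ to the average by Lemma 2(a). Altogether, the pickers contribute $O(1)$.

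Likewise, the eaters contribute $O(\log n/n)$ on the failure event of Lemma 5. We may therefore fix arrival times and rankings of the pickers for which $J\ge2n/3$ and there are at least $\alpha n$ duels. Every duel leaves one unit of supply in fractional houses, so $W_J\le(1-\alpha)J$.

We first show that whole houses do not take over again. An eater touches at most one whole house, so $W_{j-1}\in\{W_j,W_j-1\}$. By Lemma 3, $\mathbb E[W_{j-1}\mid e^j]\le W_j(1-1/j)$. Thus $W_j/j$ is a supermartingale as $j$ decreases, and its step from $j$ to $j-1$ has absolute value at most $1/(j-1)$. Since $\sum_{i\ge j}i^{-2}\le2/j$, Azuma's inequality gives

$$\Pr\bigl[W_j>(1-\alpha/2)j\bigr]\le\exp(-\alpha^2j/16).$$

Apply Lemma 4 with $c=\alpha/2$, and use $B_j\le pj$ when its hypothesis fails. For $j\ge4p^2/\alpha$, we obtain

$$\frac{\mathbb EB_j}{j}\le\frac{\mathbb E\,\xi_j}{\kappa}+p\exp(-\alpha^2j/16).$$

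Lemma 6 now yields $\sum_{j=1}^J\mathbb EB_j/j^2=O(\log\log n)$. Houses of supply $\frac1p$ contribute at most $j/p$ to $Q_j$, so $Q_j\le j/p+B_j$. Hence

$$\sum_{j=1}^J\frac{\mathbb EQ_j}{j^2}\le\frac{\ln n}{p}+O(\log\log n). \tag{2}$$

The last eater contributes at most $1$ to the average rank. By Lemma 2(c), summation by parts, and $0\le Q_j\le j$, the other eaters contribute at most

$$\sum_{j=2}^J\frac{1+\mathbb EQ_j-\mathbb EQ_{j-1}}{2(j-1)}\le\frac{\ln n}{2}+\frac12\sum_{j=1}^J\frac{\mathbb EQ_j}{j^2}+O(1).$$

Together with (2), this proves the theorem. ∎

**Remark 1.** The factor $\frac12$ is the limit of serving agents one at a time. Suppose a rule serves its last $J$ agents successively. Suppose also that, given the rule's random draws, the identity of the next agent and the remaining supply depend only on the rankings of agents already served. No agent can do better than to eat from that supply. By Lemma 2(b), the expected average rank is at least $\frac12\ln J$, which is $\frac12\ln n-O(1)$ when $J$ is a constant fraction of $n$.

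## 5 Further Results

This section compares pick-and-eat rules with RSD in other respects and then proves Theorem 1.

### 5.1 The distribution of ranks

The improvement is not confined to the few agents with very poor ranks. Let $T_f(k)$ be the expected fraction of agents who receive one of their $k$ best houses at a uniformly random profile.

**Proposition 2.** *For all $n,p,\delta$, and $k$, we have $T_{\mathit{PE}}(k)\ge T_{\mathit{RSD}}(k)$. For fixed $p$ and $\delta\le\frac14$, the difference $T_{\mathit{PE}}(2)-T_{\mathit{RSD}}(2)$ is bounded away from zero as $n\to\infty$.*

*Proof.* The first statement follows from Proposition 1 for pickers and from Lemma 2(a) for eaters.

For the second, consider a supply of size $j$ with $F$ fractional houses. For $x,y\in[0,1]$, we have $\min(1,x+y)\ge x+y-xy$. The gap is at least $p^{-2}$ if $x$ and $y$ are both fractional multiples of $\frac1p$. The next eater therefore receives one of her two best houses with probability at least

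$$\frac{2j}{n}-\frac{j^2}{n(n-1)}+\frac{F(F-1)}{p^2n(n-1)} .$$

Under RSD, the probability is $\frac{2j}{n}-\frac{j(j-1)}{n(n-1)}$. On the event of Lemma 5, there are initially at least $2\alpha n$ fractional houses, and each eater exhausts at most $p$ houses. The first $\lfloor\alpha n/p\rfloor$ eaters thus face $F\ge\alpha n$, and each gains at least $\alpha^2/p^2-O(1/n)$. By Lemma 2(a), no other position loses. ∎

Under the uniform prior, symmetry then implies that every agent weakly prefers $\mathit{PE}$ to RSD, whatever her ranking and utility function.

Proposition 2 also limits approaches through deterministic rules, such as the one examined by Brandt et al. (2023). Permuting the agents' roles does not change $T_f$. By the theorem of Bade (2020) quoted in the introduction, every mixture of deterministic, efficient, strategyproof, and nonbossy rules has the same $T_f$ as RSD. For fixed $p$ and $\delta\le\frac14$, the total variation distance between $\mathit{PE}$ and any such mixture, averaged over agents and profiles, is therefore bounded away from zero for large $n$.

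### 5.2 Almost disjoint lotteries

**Theorem 3.** *For every integer $p\ge2$ and every $\varepsilon\in(0,1)$, there is a rational $\delta\in(0,\frac14]$ with the following property. For all large $n$, there is a profile at which at least $(1-\varepsilon)n$ agents receive lotteries under $\mathit{PE}_{p,\delta}$ and RSD whose total variation distance is at least $1-\varepsilon$.*

The proof uses many copies of Example 1 to give one of two groups a head start. The leading group takes over one end of a long chain of other groups, which pushes the whole chain towards the other end. The two rules select different leaders.

Let $\delta=1/q$ for an integer $q\ge4$. A *gadget* consists of six houses $h,a,b,h',a',b'$ and $8q$ agents. The rankings of its $4q$ *left* agents begin with $(a,a')$. Its $4q$ *right* agents come in four types of size $q$, whose rankings begin with $(h,a)$, $(h,b)$, $(h',a')$, and $(h',b')$.

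For now, each agent meets any demand beyond her first two houses from an unlimited outside source, which she prefers to the other four houses. There is then a duel for $h$ exactly if the pickers include precisely one $(h,a)$-agent, precisely one $(h,b)$-agent, and no left agent. The same holds for $h'$. Let $x_f$ be the expected amount of the six houses that the left agents obtain under $f$.

**Lemma 7.** *There is $\gamma_0>0$, depending only on $p$, such that $\gamma:=x_{\mathit{PE}}-x_{\mathit{RSD}}$ lies in $[\gamma_0,1]$ for all large $q$.*

*Proof.* Condition on the set of pickers, the class of their order, and the order of the eaters. The left pickers obtain the same amount under both rules. Let $y$ and $y'$ be the supplies of $a$ and $a'$ at the start of Step 3.

If there is no duel for $h$, then $y$ is the same constant in $\{0,1\}$ under both rules. Otherwise, a fair coin chooses $y$ from $0,1$ under RSD and from $\frac1p,1-\frac1p$ under $\mathit{PE}$. The same holds for $y'$, independently.

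Let $u$ count the left eaters who precede the first $(h,a)$-eater to find $h$ exhausted, or all left eaters if there is no such agent. Define $u'$ in the same way for $(h',a')$. These numbers depend neither on the rule nor on $y$ and $y'$. The left eaters obtain

$$y\,\mathbf 1[u\ge1]+y'\,\mathbf 1[u'\ge1]-(y+y'-1)_+\,\mathbf 1[u\ge1,\ u'=1].$$

The first two terms have the same expectation under both rules. So does the third if there is at most one duel, because it is then affine in the only random variable. With two duels, $\mathbb E(y+y'-1)_+$ is $\frac14$ under RSD and $\frac14(1-\frac2p)$ under $\mathit{PE}$. Hence

$$\gamma=\frac1{2p}\Pr[\text{two duels},\ u\ge1,\ u'=1].$$

The event occurs if there are exactly four pickers, one of each right type, and the next two arrivals are a left agent and then an $(h',a')$-agent. As $q\to\infty$, the probability of this pattern tends to $\exp(-8)/16>0$. ∎

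*Proof of Theorem 3.* **Parameters.** Let $\eta=\varepsilon/7$. If $\delta\le\eta$, a gadget is exhausted by time $\eta$ whenever two agents of each right type have arrived by then. Choose $q\ge2/\eta$ so large that Lemma 7 applies and this condition fails with probability at most $\gamma_0/60$. Choose a multiple $w$ of $4q$ with $w\ge32q/\gamma$ and an integer $K\ge2w/\eta$. These constants do not depend on $n$. Put

$$m=\Bigl\lfloor\frac{n}{K+2w}\Bigr\rfloor,\quad G=\frac{wm}{4q},\quad \ell=\lfloor(1-2\eta)m\rfloor,\quad\Delta=m^{2/3},\quad\bar x=\frac{x_{\mathit{PE}}+x_{\mathit{RSD}}}2 .$$

Then $\gamma G/4\ge2m$ and $G\le\eta wm/8$.

**The profile.** There are $G$ disjoint gadgets, which together contain $wm$ left and $wm$ right agents. There are also *middle groups* $1,\dots,K$ of $m$ agents each. A grid of houses $(i,c)$ has rows $i=0,\dots,K$ and columns $c=1,\dots,\ell$. The rankings begin with the following lists. The *buffer* and *filler* houses of a group appear in no other group's list, and all members of the group order them in the same way.

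- Middle group $i$ lists $\lceil\eta m+\Delta\rceil$ buffer houses and then $(i-1,1),(i,1),(i-1,2),(i,2),\dots$
- A left agent lists her two gadget houses and then $\lfloor\eta wm-\bar xG\rfloor$ buffer houses. For $c=1,2,\dots$, she then lists $w$ filler houses for column $c$, followed by $(0,c)$.
- A right agent does the same, with $\lfloor\eta wm-(6-\bar x)G\rfloor$ buffer houses and with $(K,c)$ in place of $(0,c)$.

Each of the fewer than $K+2w$ remaining agents lists one house of her own. The number of houses used is at most $(1-\eta)(K+2w)m+m+o(m)$, which is less than $n$ for large $n$. Add houses to reach $n$. Complete all rankings arbitrarily, identically within each middle group.

We first analyze an auxiliary market with infinitely many columns, in which nobody reaches the end of her list. There, the gadgets evolve independently as in Lemma 7.

**The head start.** For $t\in[\eta,1-2\eta]$, let $s=s(t)=m(t-\eta)$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the law of large numbers, the following hold with probability $1-o(1)$ for both rules $f$ and all such $t$.

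- The number of arrivals by time $t$ from each of the $K+2$ groups is within $\Delta$ of its mean.
- The amounts of gadget houses taken by time $t$ by left and right agents are within $\gamma G/8$ of $x_fG$ and $(6-x_f)G$, respectively.

The second statement uses that the expected supply of a gadget at time $\eta$ is at most $\gamma/10$. Assume both statements from now on.

Let $z_i(t)$, $z_L(t)$, and $z_R(t)$ be the amounts that the groups have taken by time $t$ from the parts of their lists after the buffers. Under RSD, we have $\bar x-x_{\mathit{RSD}}=\gamma/2$. Subtracting gadget houses and buffers from the arrivals gives, for large $n$,

$$s-3\Delta\le z_i(t)\le s,\qquad ws+2m\le z_L(t)\le ws+G,\qquad z_R(t)\le(ws-2m)_+ . \tag{3}$$

Under $\mathit{PE}$, the same bounds hold with $L$ and $R$ exchanged.

**Propagation along the chain.** We draw consequences from (3) in a way that allows for fractional houses. Every row is consumed in the order of its columns. Let $g_i(t)$ be the amount taken from row $i$ by time $t$. We claim that

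$$g_i(t)\ge s-4i\Delta\qquad(i=0,\dots,K). \tag{4}$$

The left agents list $w+1$ houses per column, and $z_L(t)\ge(w+1)(s+1)$ for large $n$. This gives (4) for $i=0$.

Let $i\ge1$. If group $i$ has not touched row $i-1$ by time $t$, then $g_i(t)\ge z_i(t)$, and (4) holds. Otherwise, let $t'\in(\eta,t]$ be the last time at which it did. Its list alternates between the two rows, so $g_i(t')\ge g_{i-1}(t')-1$. After $t'$, the group takes only from row $i$. By induction and (3),

$$g_i(t)\ge g_{i-1}(t')-1+z_i(t)-z_i(t')\ge s-4(i-1)\Delta-1-3\Delta\ge s-4i\Delta .$$

This proves (4).

A right agent can touch $(K,c)$ only after her group has taken $wc$ fillers. By (3), this requires $c\le s-2m/w$. For large $n$, (4) shows that such a house is exhausted before she arrives. Right agents therefore take nothing from row $K$.

It follows that, for $i\ge1$, rows $i,\dots,K$ are consumed only by groups $i,\dots,K$. These groups take at least $(K-i+1)(s-4K\Delta)$ from those rows and at most $(K-i+1)s$ from the whole grid. Hence group $i$ takes at most $4K^2\Delta$ from row $i-1$. At time $1-2\eta$, it has thus taken at least $(1-3\eta)m-o(m)$ from row $i$.

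The same count gives $g_i(t)\le s+4K^2\Delta$ for $i\ge1$, so the middle groups touch only columns up to $s+o(m)$. By (3), left and right agents touch only columns up to $s+G/w+1\le s+\eta m/8+1$. Both bounds are less than $\ell$. The actual and auxiliary markets therefore have the same duels and agree until time $1-2\eta$.

**Conclusion.** By equal treatment of equals, each member of group $i$ receives a house from row $i$ with probability at least $1-3\eta-o(1)$ under RSD.

For $\mathit{PE}$, we apply the propagation argument with the order of the rows reversed. It applies because, right after a middle group touches either of its rows, its other row trails by at most one unit. Each member of group $i$ thus receives a house from row $i-1$ with probability at least $1-3\eta-o(1)$.

The distance between her two lotteries is at least $1-6\eta-o(1)$, and the middle groups contain at least $(1-\eta-o(1))n$ agents. As $\varepsilon=7\eta$, the theorem follows. ∎

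Theorem 3 concerns which houses the agents receive. Each middle group interleaves its two rows, so the theorem does not assert a large difference in ranks at this profile.

### 5.3 From expectations to almost all profiles

*Proof of Theorem 1.* For each integer $v\ge2$, choose a prime $p\ge v$ and take $\delta$ from Theorem 3 with $\varepsilon=1/v$. There are increasing thresholds $n_v$ such that, for $n\ge n_v$, the conclusion of Theorem 3 holds and Theorem 2 gives $\rho(\mathit{PE}_{p,\delta})\le(\frac12+\frac1v)\ln n$. Let $f_n$ be this rule for $n_v\le n<n_{v+1}$, and let it be RSD for $n<n_2$. Proposition 1 gives the axioms, and Theorem 3 gives the second statement. Moreover, $\rho(f_n)\le(\frac12+o(1))\ln n$.

For the first statement, consider the agent who arrives when $j$ agents remain, and let $e^j$ be the supply she faces. If she is a picker, let $Y_j$ be the rank of her house in Step 1. If she is an eater, let $Y_j$ be the mean rank of the unit she eats. By Proposition 1,

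$$\rho(f_n,R)=\mathbb E\Bigl[\frac1n\sum_{j=1}^nY_j\Bigm| R\Bigr].$$

Reveal the arrival times and then the rankings in order of arrival. The conditional expectation of $Y_j$ given the past is $r(e^j)$. Thus $\frac1n\sum_jY_j=V+E$, where $V=\frac1n\sum_jr(e^j)$ and $E$ is a sum of martingale differences. Lemma 2(b) gives $V\ge\frac12\ln n$. Jensen's inequality and Lemma 2(a) give

$$\mathbb EY_j^2\le\sum_{k\ge0}(2k+1)(1-j/n)^k\le\frac{2n^2}{j^2},$$

so $\mathbb E E^2\le\sum_j2/j^2\le4$. Consequently,

$$\mathbb E\,\bigl|\rho(f_n,R)-\tfrac12\ln n\bigr|\le\mathbb EV-\tfrac12\ln n+2=\rho(f_n)-\tfrac12\ln n+2=o(\log n).$$

For RSD, the same decomposition holds with the constant $V=\frac1n\sum_{j=1}^n\frac{n+1}{j+1}=\ln n+O(1)$. Hence $\mathbb E|\rho(\mathit{RSD},R)-\ln n|=O(1)$. Markov's inequality completes the proof. ∎

## 6 Conclusion

The following table summarizes how far symmetry, *ex post* efficiency, and strategyproofness determine a rule for $n$ agents and $n$ houses.

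| Market size | Rules satisfying the axioms | Source |
|---|---|---|
| $n\le4$ | only RSD | Bogomolnaia and Moulin (2001) for $n=3$; see Ben Zaquen and Holzman (2026) for $n=4$ |
| $n\ge5$ | RSD and other rules | Basteck and Ehlers (2025) |
| $n\to\infty$ | include rules with asymptotically half the average rank at almost all profiles | Theorem 1(1) |
| $n\to\infty$ | include rules at asymptotically maximal distance from RSD at some profiles | Theorem 1(2) |

The three axioms therefore do not justify RSD even approximately. An argument for RSD must appeal to further properties, such as its simplicity or the probabilistic monotonicity of Basteck (2025).

The gains proved here are asymptotic, and the constants in the proofs are large. We also do not claim that pick-and-eat rules dominate RSD at every profile. The main open question is whether the factor $\frac12$ is optimal among all rules satisfying the axioms. By Remark 1, a better rule could not serve a constant fraction of the agents one at a time at the end.
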